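# Sharp Stability Conditions for Mixtures of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic stability of mixtures of Gaussian autoregressions with multinomial logit weights, for any number of components and any lag. We identify a growth rate $\rho$ such that, for almost all parameter values, a stationary solution with all moments exists if and only if $\rho<1$. The process is then geometrically ergodic and has exponential moments.

We also give a weaker condition, based on volumes, under which geometric ergodicity survives when $\rho>1$. When the large-scale dynamics have finitely many recurrent directions, this leads to a necessary and sufficient eigenvalue criterion for geometric ergodicity.

KEY WORDS: Mixtures of autoregressions, geometric ergodicity, skeleton, chain recurrence, heavy tails.

AMS Subject Classifications: Primary 62M10, 60J05; Secondary 60G10, 37B20.

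## 1 Introduction

This paper concerns the following time series model. Fix integers $m,d\ge1$, let $\{\varepsilon_t\}$ be i.i.d. standard Normal, and write $Y_t=(X_t,\dots,X_{t-d+1})^T$. Given the past, let

$$X_{t+1}=\theta_j^TY_t+\theta_{j,0}+\sigma_j\varepsilon_{t+1}\qquad\text{with probability } g_j(Y_t),\quad j=1,\dots,m,\tag{1.1}$$

where $\sigma_j>0$, the choice of $j$ is independent of $\varepsilon_{t+1}$, and

$$g_j(x)=\frac{\exp(a_j^Tx+b_j)}{\sum_{k=1}^m\exp(a_k^Tx+b_k)}.\tag{1.2}$$

This is the MixAR$(m,d)$ model of Zeevi, Meir and Adler [15]. We call the vectors $\theta_j,a_j\in\mathbb R^d$ its *slopes*.

For $d=1$, Theorem 3.1 of [15] gives geometric ergodicity under the conditions familiar from threshold models [14]. For general $d$, Theorem 3.2 of [15] requires all zeros of

$$z^d-\sum_{k=1}^d\max_j|\theta_j(k)|\,z^{d-k}\tag{1.3}$$

to lie in the open unit disk. This condition ignores the weights, and its authors suspected that it was too restrictive.

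Carvalho and Skoulakis [4] gave sufficient conditions for such mixtures with more general noise. The standard improvement on conditions like (1.3) is to ask that the companion matrices have joint spectral radius below one [11, 12], which still ignores the weights. Finer results assume only that the noise-free "skeleton" is stable. This approach is due to Chan and Tong [5] and was extended by Cline and Pu [6]. Duffy, Mavroeidis and Wycherley [10] develop it for continuous piecewise linear models.

Stability of a skeleton and of the corresponding series can differ, as examples in [7] show. Sharp conditions are known for constant weights [2], and for threshold models whose noise grows in proportion to the state [8]. Boucher and Cline [1] give conditions for ergodicity and for transience of threshold models which, when large, cycle through collections of regions.

We prove three results, each for all $m$ and $d$.

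1. A growth rate $\rho$ of a set-valued skeleton is the exact threshold for stationarity with all moments. For almost all slopes, it is also the exact threshold for $(1+|x|^p)$-uniform ergodicity (Theorem 3.1). Sufficiency adapts the method of [5, 6], and the main point is necessity.
2. A weaker condition, which discounts each path by the volume of the points that can follow it, implies geometric ergodicity and a finite moment of prescribed order (Theorem 3.2).
3. When the skeleton has finitely many recurrent directions, and apart from boundary cases, an eigenvalue condition is necessary and sufficient for geometric ergodicity (Theorem 3.3).

Outside the last class, we do not obtain a necessary and sufficient condition for geometric ergodicity alone.

Section 2 defines the skeleton and its growth rates. Section 3 states the results and Section 4 works through an example. The proofs are in the Appendix.

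## 2 The skeleton of a MixAR model

Let $A_j$ be the companion matrix with first row $\theta_j^T$, and let $I_t$ be the component chosen at $Y_t$. Then

$$Y_{t+1}=A_{I_t}Y_t+(\theta_{I_t,0}+\sigma_{I_t}\varepsilon_{t+1})e_1 .$$

We write $|\cdot|$ for the Euclidean norm and set $M=2+\max_j\|A_j\|$. The letters $c,C$ denote positive constants that may change from line to line.

The function $\gamma_j(x)=\max_k(a_k-a_j)^Tx$ is non-negative, Lipschitz and positively homogeneous, and (1.2) gives

$$c\,e^{-\gamma_j(x)}\le g_j(x)\le C\,e^{-\gamma_j(x)}.\tag{2.1}$$

Component $j$ is *dominant* at $x$ if $\gamma_j(x)=0$.

For $\eta\in[0,1]$, call $(x,j,y)$ an *$\eta$-step* if

$$\gamma_j(x)\le\eta|x|\qquad\text{and}\qquad|y-A_jx|\le\eta|x|.$$

Such a step has $|y|\le M|x|$. An *$\eta$-path* with word $w=(j_0,\dots,j_{n-1})$ is a sequence $x_0,\dots,x_n$ for which every $(x_t,j_t,x_{t+1})$ is an $\eta$-step. Positive multiples of $\eta$-paths are again $\eta$-paths. The $0$-paths form the *skeleton*. Note that where several components are dominant, the skeleton may use any of them.

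Put $A_{w,t}=A_{j_{t-1}}\cdots A_{j_0}$, with $A_{w,0}$ the identity, and $A_w=A_{w,n}$. Let $r_{w,t}(\eta)$ be the supremum of $|x_t|$ over $\eta$-paths with word $w$ and $|x_0|=1$, with $\sup\emptyset=0$. Write $r_w=r_{w,n}$ and $r_n=\max_{|w|=n}r_w$. By homogeneity $r_{ww'}\le r_wr_{w'}$, and by compactness $r_w(\eta)\downarrow r_w(0)$ as $\eta\downarrow0$. Our first growth rate is

$$\rho=\lim_{n\to\infty}r_n(0)^{1/n}=\inf_n r_n(0)^{1/n}.\tag{2.2}$$

It depends only on the slopes.

The rate $\rho$ takes no account of how hard a path is to follow. To measure this, set

$$T_w(\eta)=\{v\in\mathbb R^d:\ |A_{w,t}v|\le r_{w,t}(\eta),\ 0\le t\le n\},\qquad \bar g_w=\prod_{t<n}\sup_xg_{j_t}(x),$$

and for $p>0$ define

$$Z_n(p,\eta)=\sum_{|w|=n}\bar g_w\,r_w(\eta)^p\operatorname{vol}T_w(\eta),\qquad \rho_p=\inf_{\eta>0}\limsup_{n\to\infty}Z_n(p,\eta)^{1/(np)}.\tag{2.3}$$

This is modelled on the volume lemma and the pressure of Bowen and Ruelle [3]. For an open cone $U$, define $Z_n(p,\eta,U)$ and $\rho_p(U)$ in the same way, using only paths contained in $U$ in the definition of $r_{w,t}$.

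A path of positive length is *closed* if it runs from some $x\ne0$ to a positive multiple of $x$. Let $\mathcal R$ be the set of unit vectors at which a closed $\eta$-path starts for every $\eta>0$. This is Conley's chain recurrent set [9] for the directions of the skeleton.

A *cycle* $\Gamma$ consists of distinct unit vectors $u_0,\dots,u_{\ell-1}$ with the following properties. Each $u_i$ has a unique dominant component $j_i$, the matrix $A_{j_i}$ is invertible, and $A_{j_i}u_i$ is a positive multiple of $u_{i+1}$, with indices modulo $\ell$. The product $A_\Gamma=A_{j_{\ell-1}}\cdots A_{j_0}$ then satisfies $A_\Gamma u_0=\lambda_\Gamma u_0$ for some $\lambda_\Gamma>0$. If $\mu_1,\dots,\mu_d$ are the eigenvalues of $A_\Gamma$, put

$$J_\Gamma=\prod_{i=1}^d\max\{1,|\mu_i|/\lambda_\Gamma\},\qquad \kappa_\Gamma=\frac{\log J_\Gamma}{\log\lambda_\Gamma}\quad(\text{when }\lambda_\Gamma>1).$$

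Thus $\lambda_\Gamma$ measures growth along the cycle and $J_\Gamma$ measures repulsion from it. The skeleton is *cyclic* if $\mathcal R$ is a finite union of cycles.

## 3 Stationarity and ergodicity

Let $P$ be the transition kernel of $Y_t$. As in [15], the process is *geometrically ergodic* if there are an invariant probability $\pi$ and an $r>1$ such that $\sup_B|P^n(x,B)-\pi(B)|=O(r^{-n})$ for every $x$. For $V\ge1$, it is *$V$-uniformly ergodic* if $\pi(V)<\infty$ and, for some $\beta<1$,

$$\sup_{|f|\le V}|P^nf(x)-\pi(f)|\le C\beta^nV(x)\qquad\text{for all }x,n.$$

Write $V_p(x)=1+|x|^p$.

**Theorem 3.1** *Let $X_t$ follow a* MixAR$(m,d)$ *model.*

*(i) If $\rho<1$, the process is $V_p$-uniformly ergodic for every $p>0$, and the stationary solution has $\mathbb Ee^{c|X_t|}<\infty$ for some $c>0$.*

*(ii) If $\rho>1$, any stationary solution satisfies $\mathbb P(|X_t|>R)\ge cR^{-\kappa}$ for some $\kappa<\infty$ and all $R\ge1$.*

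*(iii) For slopes outside a Lebesgue null subset of $\mathbb R^{2md}$, and all values of $b_j,\theta_{j,0},\sigma_j$, the following are equivalent:*

- *(a) $\rho<1$;*
- *(b) there is a stationary solution with moments of all orders;*
- *(c) the process is geometrically ergodic and its stationary law has an exponential moment;*
- *(d) the process is $V_p$-uniformly ergodic for some $p>0$.*

Part (i) contains both stability theorems of [15]. Clearly $\rho$ is at most the joint spectral radius of the $A_j$. Entrywise comparison of matrix products bounds this in turn by the largest modulus of a zero of (1.3). For $d=1$, suppose that the largest and smallest $a_j$ are each attained once, as the proof in [15] requires, and let $\theta_+,\theta_-$ be the corresponding coefficients. Then $\rho<1$ means precisely that $\theta_+<1$, $\theta_-<1$ and $\theta_+\theta_-<1$.

By part (iii), no geometric drift argument with a test function comparable to some $V_p$ can improve on $\rho<1$, except on a null set. The next result uses test functions of a different kind.

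**Theorem 3.2** *Let $X_t$ follow a* MixAR$(m,d)$ *model, and let $p>0$.*

*(i) If $\rho_p<1$, the process is geometrically ergodic and the stationary solution has $\mathbb E|X_t|^p<\infty$.*

*(ii) For geometric ergodicity, it is enough that $\rho_p(U)<1$ for some open cone $U\supset\mathcal R$.*

Since $\rho_p\le m^{1/p}\rho$, the hypothesis holds for large $p$ whenever $\rho<1$. By submultiplicativity, it also holds if $\sum_{|w|=n}\bar g_wr_w(0)^p<1$ for a single $n$. For constant weights this sum is the $p$-th moment of the norm of a product of $n$ i.i.d. matrices. It is below one for some $n$ and $p$ exactly when the top Lyapunov exponent is negative, so we recover the condition of [2].

In the other direction, every expanding cycle limits the moments that can exist.

**Proposition 3.1** *Let $\Gamma$ be a cycle with $\lambda_\Gamma>1$. Then no stationary solution has a finite moment of order $p>\kappa_\Gamma$. If $J_\Gamma=1$, the process is not geometrically ergodic. If $\lambda_\Gamma$ is a simple eigenvalue of $A_\Gamma$, strictly larger in modulus than all the others, there is no stationary solution.*

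For cyclic skeletons the sufficient and necessary conditions meet.

**Theorem 3.3** *Suppose that the skeleton is cyclic. Then $\rho=\max_\Gamma\lambda_\Gamma^{1/\ell(\Gamma)}$, where $\ell(\Gamma)$ is the length of $\Gamma$, and the following hold.*

*(i) Provided that no cycle has $\lambda_\Gamma=J_\Gamma=1$, the process is geometrically ergodic if and only if every cycle has $\lambda_\Gamma<1$ or $J_\Gamma>1$.*

*(ii) Suppose that one cycle $\Gamma$ has $\lambda_\Gamma>1$ and $J_\Gamma>1$, while $\lambda_{\Gamma'}<1$ for all the others. Then the stationary moment $\mathbb E|X_t|^p$ is finite for $0<p<\kappa_\Gamma$ and infinite for $p>\kappa_\Gamma$.*

The closest earlier work is [1]. The cycles there are made of regions. Ours are made of single directions, and may be both expanding and repelling.

## 4 An example

Take $m=d=2$, $a_1=e_1$ and $a_2=0$, with arbitrary intercepts and variances. For $\lambda,\mu>0$ let

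$$\theta_1=(\lambda-\mu,\ \lambda\mu)^T,\qquad\theta_2=(3/4,\ -1/8)^T .$$

The eigenvalues of $A_1$ are $\lambda,-\mu$, and those of $A_2$ are $1/2,1/4$. At a point $(y,z)$, component 1 is dominant if $y\ge0$ and component 2 if $y\le0$. The directions $u_1,u_2,u_3$ of $(\lambda,1)$, $(-1,-2)$ and $(-1,-4)$ are cycles of length one, with $\lambda_\Gamma=\lambda$, $1/2$ and $1/4$ respectively.

We check that $\mathcal R=\{u_1,u_2,u_3\}$ when $\mu>\lambda$. Let $Q=\{y<0,\ -1\le z/y\le3\}$. On $Q$ the skeleton sends $\tau=z/y$ to $8/(6-\tau)$. This is a contraction of $[-1,3]$ into its interior, and its fixed point corresponds to $u_2$. An infinite skeleton path of non-zero points falls into one of three cases.

- It uses component 2 immediately after component 1. At that moment $y\le0\le z$, so the next point is in $Q$.
- It uses only component 2. Then it either stays on the ray of $u_3$ or converges in direction to $u_2$.
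- It keeps to component 1 after first using it. Since $\mu>\lambda$ and $y$ stays non-negative, it is on the ray of $u_1$ from that time on. A step of component 2 produces $z\le0$, so the path started on that ray.

Hence all skeleton paths from a unit vector $u\ne u_1,u_3$ enter the interior of $Q$, and by König's lemma they do so by a common time. By compactness, the same holds for $\eta$-paths when $\eta$ is small, and their directions then stay ultimately within $O(\eta)$ of $u_2$. Closed paths can be repeated indefinitely, so $u\in\mathcal R$ forces $u=u_2$.

Section 3 now gives the following.

| Parameters | Behaviour |
|---|---|
| $\lambda<\min(1,\mu)$ | Geometrically ergodic, with exponential moments |
| $1<\lambda<\mu$ | Geometrically ergodic, with moments finite below order $\log\mu/\log\lambda-1$ and infinite above it |
| $\lambda>\max(1,\mu)$ | No stationary solution |

In the first row the joint spectral radius is at least $\mu$, which can be arbitrarily large. In the second row $\rho=\lambda>1$, so the skeleton is unstable, and the stationary law is heavy tailed despite the Gaussian noise.

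The behaviour in the second row persists, with a perturbed critical order, under small changes of all the slopes. Indeed, closed $\eta$-paths of a nearby model are closed $\eta'$-paths of this one, with $\eta'$ small when $\eta$ is. By Lemma A.4 each stays near a single $u_i$. There only one matrix acts, its eigenvalues have distinct moduli, and the only recurrent direction is its nearby eigenvector. We therefore have an open set of geometrically ergodic models, almost none of which is $V_p$-uniformly ergodic for any $p$.

## A Proofs of Theorems

The plan is to split the kernel into steps that approximately follow the skeleton and steps that do not. The latter are so rare far from the origin that they make a bounded contribution to any polynomial test function. This lets us lose a polynomial factor in the starting point when estimating the former by volumes.

The kernel $P^d$ has a bounded, jointly continuous and strictly positive density. Hence the chain is Lebesgue irreducible and aperiodic, and bounded sets are small. An invariant probability, if there is one, is unique and has a density bounded away from zero on bounded sets.

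We use the following drift criterion ([13], Lemma 15.2.8 and Theorems 14.3.7 and 16.0.1). *If $V\ge1$ is measurable, locally bounded and tends to infinity with $|x|$, and $PV\le\beta V+C$ for some $\beta<1$, then the chain is $V$-uniformly ergodic.*

Given a word $w$ and a point $y$, define the *frozen recursion* by $y_0=y$ and

$$y_{t+1}=A_{j_t}y_t+(\theta_{j_t,0}+\sigma_{j_t}\varepsilon_{t+1})e_1.$$

For measurable $F\ge0$, (1.1) gives

$$\mathbb E_y\big[F(Y_0,\dots,Y_n);\,(I_0,\dots,I_{n-1})=w\big]=\mathbb E\Big[F(y_0,\dots,y_n)\prod_{t<n}g_{j_t}(y_t)\Big].\tag{A.1}$$

Fix $\eta\in(0,1]$. Call a transition *good* if $(Y_t,I_t,Y_{t+1})$ is an $\eta$-step and $|Y_{t+1}|\ge1$. Write $P=G+B$, where $G$ is the part of the kernel due to good transitions. Let $E_n$ be the event that the first $n$ transitions are good, so that $G^nf(x)=\mathbb E_x[f(Y_n);E_n]$. Let $E_n(U)=E_n\cap\{Y_0,\dots,Y_n\in U\}$.

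**Lemma A.1** *With $c_*=\eta/M$, we have $\sup_x\int e^{c_*|y|}B(x,dy)<\infty$.*

*Proof.* Let $\xi=\max_j|\theta_{j,0}+\sigma_j\varepsilon_1|$. It is independent of $I_0$, it has all exponential moments, and $|Y_1|\le M|x|+\xi$. A transition can fail to be good in three ways.

- The event $|Y_1|<1$ contributes at most $e^{c_*}$.
- The event $\gamma_{I_0}(x)>\eta|x|$ contributes at most $Ce^{-\eta|x|}e^{c_*M|x|}\mathbb Ee^{c_*\xi}\le C$, by (2.1).
- The event $|Y_1-A_{I_0}x|>\eta|x|$ implies $|x|<\xi/\eta$, and so contributes at most $\mathbb Ee^{(1+c_*)\xi}$. ■

**Lemma A.2** *Suppose that, for some $p,q>0$ and $\zeta\in(0,1)$,*

$$\mathbb E_x[|Y_n|^p;E_n]\le C\zeta^n(1+|x|)^q\qquad\text{for all }x\text{ and }n\ge0.$$

*Then the process is geometrically ergodic and $\int|x|^p\,\pi(dx)<\infty$.*

*Proof.* Take $\beta\in(\zeta,1)$ and set $W(x)=\sum_{n\ge0}\beta^{-n}\mathbb E_x[|Y_n|^p;E_n]$. Then $|x|^p\le W(x)\le C(1+|x|)^q$. Shifting the sum gives $GW\le\beta W$, and Lemma A.1 gives $BW\le C$. The drift criterion applies to $V=1+W$. ■

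**Lemma A.3** *For any open cone $U$, including $U=\mathbb R^d$, and any $n\ge1$,*

$$\mathbb E_x[|Y_{d+n}|^p;E_{d+n}(U)]\le C|x|^{p+d}Z_n(p,\eta,U).$$

*Proof.* Put $R=M^d|x|$. On $E_{d+n}(U)$ we have $0<|Y_d|\le R$. Fix a word $w$ of length $n$ and the noise values in its frozen recursion. Let $S$ be the set of $y$ with $0<|y|\le R$ for which $(y_t)$ is an $\eta$-path in $U$ with word $w$.

For $y\in S$ we have $|y_t|\le Rr_{w,t}$. For $y,y'\in S$ the noise cancels, so that $A_{w,t}(y-y')=y_t-y'_t$. Hence $S-S\subset2R\,T_w$, and

$$\operatorname{vol}S\le(2R)^d\operatorname{vol}T_w.$$

Now apply the Markov property at time $d$, bound the density of $Y_d$ by a constant, and use (A.1) and Fubini's theorem. The word $w$ contributes at most $C\bar g_w(Rr_w)^p(2R)^d\operatorname{vol}T_w$. Summing over $w$ proves the lemma. ■

Since $Z_n$ increases with $\eta$, Lemma A.3 has the following consequence. If $\rho_p(U)<1$, then for all sufficiently small $\eta$ there is a $\zeta\in(0,1)$ such that

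$$\mathbb E_x[|Y_n|^p;E_n(U)]\le C\zeta^n(1+|x|)^{p+d}\qquad\text{for all }x\text{ and }n\ge0.\tag{A.2}$$

For $n\le d$ this follows directly from $|Y_n|\le M^n|x|$.

**Lemma A.4** *Let $U\supset\mathcal R$ be an open cone. There are $\eta_0>0$ and $N$ such that every $\eta_0$-path of non-zero points is outside $U$ at no more than $N$ times. In particular, closed $\eta_0$-paths lie in $U$.*

*Proof.* Changing the directions of the two endpoints of an $\eta$-path by at most $\delta$, while keeping their norms, produces an $(\eta+C\delta)$-path. So for each unit vector $u\notin\mathcal R$ there is a $\delta(u)>0$ such that no $\delta(u)$-path has direction within $\delta(u)$ of $u$ at two different times. Otherwise closed $\eta$-paths would start at $u$ for every $\eta$.

Cover the compact set of unit vectors outside $U$ by $N$ of these neighbourhoods, and let $\eta_0$ be the smallest of their radii. The last assertion follows by repeating a closed path indefinitely. ■

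**Lemma A.5** *Let $U\supset\mathcal R$ be an open cone. Suppose that for all sufficiently small $\eta$ there are $q>0$ and $\zeta\in(0,1)$ with $\mathbb P_x(E_n(U))\le C\zeta^n(1+|x|)^q$ for all $x$ and $n$. Then the process is geometrically ergodic.*

*Proof.* Fix such an $\eta\le\eta_0$, and choose $K\ge1$ with $M^q\zeta^K\le1$. On $E_n$, Lemma A.4 shows that the times spent in $U$ form at most $N+1$ maximal intervals $[s_i,s_i+l_i]$. They satisfy

$$s_1\le N,\qquad s_{i+1}\le s_i+l_i+N+1,$$

and the last one ends no earlier than $n-N$.

Let $\alpha>0$. If $l_i<Ks_i+\alpha n$ for every $i$, iterating these inequalities gives $n\le C_1(\alpha n+1)$, where $C_1$ depends only on $K$ and $N$. Take $\alpha=1/(2C_1)$. Then for $n>2C_1$, some interval has $l_i\ge Ks_i+\alpha n$.

On $E_s$ we have $|Y_s|\le M^s|x|$. The Markov property and a union bound over the start of that interval give

$$\mathbb P_x(E_n)\le C\sum_{s=0}^n\zeta^{Ks+\alpha n}M^{qs}(1+|x|)^q\le C(n+1)\zeta^{\alpha n}(1+|x|)^q .$$

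Since $|Y_n|\le M^n|x|$ on $E_n$, Lemma A.2 applies for any $p>0$ with $M^p\zeta^\alpha<1$. ■

**Proof of Theorem 3.1:** There are four steps.

*1. Proof of (i).* Choose $k$ with $r_k(0)<1$, and then $\eta>0$ with $r_k(\eta)<1$. By submultiplicativity, $r_n(\eta)\le C_1\zeta^n$ for some $C_1\ge1$ and $\zeta\in(0,1)$. Let $\nu(x)$ be the supremum of $\zeta^{-n}|x_n|$ over all $n\ge0$ and all $\eta$-paths starting at $x$. It is a countable supremum of upper semicontinuous functions, and hence measurable. Moreover

$$|x|\le\nu(x)\le C_1|x|,\qquad\nu(y)\le\zeta\nu(x)\quad\text{for every }\eta\text{-step }(x,j,y).$$

For $V=1+\nu^p$ this gives $GV\le\zeta^pV+1$. For $V=\exp(c_*\nu/C_1)$ it gives $GV\le V^\zeta\le V/2+C$. In both cases $BV$ is bounded, by Lemma A.1, and the drift criterion proves (i).

*2. Proof of (ii).* By (2.2), for every $n$ there is a skeleton path with $|x_0|=1$ and $|x_n|\ge\rho^n$. Let $Q_t=x_t+[-1,1]^d$.

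For $y\in Q_t$ we have $\gamma_{j_t}(y)\le C$, because $\gamma_{j_t}(x_t)=0$. Hence $g_{j_t}(y)\ge c$ by (2.1), even when $x_t$ lies on a boundary between regimes. If component $j_t$ is chosen at $y$, the last $d-1$ coordinates of the next state are automatically within $1$ of those of $x_{t+1}$. The first coordinate is Normal, with variance $\sigma_{j_t}^2$ and mean within $C$ of the first coordinate of $x_{t+1}$. Therefore

$$P(y,Q_{t+1})\ge c_0\qquad(y\in Q_t),$$

where $c_0\in(0,1)$ does not depend on the path or on $t$.

If $\pi$ is invariant, then $\pi(Q_0)\ge c$, and so $\pi\{|y|\ge\rho^n-\sqrt d\}\ge\pi(Q_n)\ge c\,c_0^n$. Under $\pi$, every coordinate has the law of $X_t$. This proves (ii) with $\kappa=\log(1/c_0)/\log\rho$.

*3. The set $\{\rho=1\}$ is null.* By compactness each $r_n(0)$ is upper semicontinuous in the slopes, so $\rho$ is measurable. For $s>0$, let $H_s$ be the linear map on slopes that multiplies $\theta_j(k)$ and $a_j(k)$ by $s^k$. Denote the new parameters by primes, and put $D=\operatorname{diag}(s^{-1},\dots,s^{-d})$. Then

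$$a_j'^{\,T}D=a_j^T,\qquad A_j'D=sDA_j .$$

Thus $(x_t)$ is a skeleton path of the old model exactly when $(s^tDx_t)$ is one of the new model, and $\rho\circ H_s=s\rho$. If $\{\rho=1\}$ had positive measure, so would the uncountably many disjoint sets $H_s\{\rho=1\}=\{\rho=s\}$. This is impossible.

Off this null set, parts (i) and (ii) show that (a), (b) and (c) are equivalent, and that (a) implies (d).

*4. For almost all slopes, (d) implies (a).* For a word $w$ of length $n$, consider the linear forms

$$L_{t,k}(x)=(a_{j_t}-a_k)^TA_{w,t}\,x,\qquad0\le t<n,\quad k\ne j_t .$$

We claim that, for almost all slopes and every $w$, any $d'\le d$ of these forms with distinct indices are linearly independent. There are countably many such families, and the Gram determinant of each is a polynomial in the slopes. It is therefore enough to find, for each family, one choice of slopes that makes it independent.

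The polynomials $f_{t,k}(z)=z^{t+nj_t}-z^{t+nk}$ are linearly independent, since $z^{t+nk}$ occurs only in $f_{t,k}$. For the chosen family we can thus find distinct reals $z_1,\dots,z_d$ such that the matrix $(f_{t,k}(z_i))$ has rank $d'$. Let every $A_j$ be the companion matrix $A$ with eigenvalues $z_i$ and eigenvectors $v_i$. Choose $h$ with $h^Tv_i=1$ for all $i$, and put $a_j^T=h^TA^{nj}$. Then $L_{t,k}(v_i)=f_{t,k}(z_i)$, which proves the claim.

Fix slopes with this independence property, and take a skeleton path with word $w$ and $|x_0|=1$. All the $L_{t,k}(x_0)$ are non-negative. At most $d-1$ of them vanish, since $x_0\neq0$, and the corresponding forms are independent. So there are points $x$ arbitrarily close to $x_0$ at which every $L_{t,k}$ is strictly positive.

Start the frozen recursion at $Rx$. Then $y_t-RA_{w,t}x$ does not depend on $R$, and so $\prod_tg_{j_t}(y_t)\to1$ as $R\to\infty$. By (A.1), Fatou's lemma and (d),

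$$|A_wx|^p\le\liminf_{R\to\infty}R^{-p}\,\mathbb E_{Rx}|Y_n|^p\le C\beta^n|x|^p .$$

Letting $x\to x_0$ gives $r_n(0)^p\le C\beta^n$ for all $n$. Hence $\rho<1$. ■

**Proof of Theorem 3.2:** Part (i) follows from (A.2) with $U=\mathbb R^d$, together with Lemma A.2. For (ii), note that $|Y_n|\ge1$ on $E_n$ when $n\ge1$. Thus (A.2) gives the hypothesis of Lemma A.5. ■

**Proof of Proposition 3.1:** Write $A,\lambda,J$ for $A_\Gamma,\lambda_\Gamma,J_\Gamma$. Split $\mathbb R^d=F^+\oplus F^-$ into the $A$-invariant subspaces belonging to eigenvalues of modulus at least $\lambda$ and less than $\lambda$, and write $v=v^++v^-$ accordingly. Then

$$|\det(A|_{F^+})|=\lambda^{\dim F^+}J.\tag{A.3}$$

For $n\ge1$ put $q_n=\max_{0\le k\le n}\lambda^k\|A^{-k}|_{F^+}\|$, so that $1\le q_n\le Cn^d$, and let

$$D_n=\{v:\ |v^-|\le1,\ |A^nv^+|\le\lambda^n/q_n\}.$$

By (A.3), $\operatorname{vol}D_n\ge c\,q_n^{-d}J^{-n}$. By the choice of $q_n$, we have $|A^kv|\le C\lambda^k$ for $v\in D_n$ and $0\le k\le n$.

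Choose $K$ so that the event $\Omega=\{|\varepsilon_t|\le Kt\text{ for all }t\ge1\}$ has probability at least $1/2$, and fix a noise sequence in $\Omega$. The frozen recursion along the periodic word of $\Gamma$ satisfies $y_{(k+1)\ell}=Ay_{k\ell}+z_k$, where $z_k$ depends only on the noise and $|z_k|\le C(k+1)$. As $\lambda>1$, the series $h=\sum_{i\ge0}A^{-i-1}z_i^+$ converges, and $|h|\le C$.

Start the recursion at $y=Ru_0-h+v$, with $v\in D_n$. Then

$$y_{k\ell}=R\lambda^ku_0+A^kv-\sum_{i\ge k}A^{k-1-i}z_i^++\sum_{i<k}A^{k-1-i}z_i^- .$$

For $k\le n$, each of the last three terms has norm at most $C\lambda^k$. If $(x_t)$ is the skeleton path from $u_0$, it follows that

$$|y_t-Rx_t|\le C\lambda^{t/\ell},\qquad0\le t\le n\ell,$$

with $C$ independent of $R$, $n$, $v$ and the noise sequence in $\Omega$.

Dominant components are unique along $\Gamma$, so $\gamma_j(y_t)\ge(cR-C)\lambda^{t/\ell}$ for $j\ne j_t$. By (2.1) we can fix $R$, independently of $n$, so large that

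$$\sum_{t<n\ell}\big(1-g_{j_t}(y_t)\big)\le\tfrac12\qquad\text{and}\qquad|y_{n\ell}|\ge\lambda^n .$$

In particular $\prod_tg_{j_t}(y_t)\ge1/2$. All these starting points lie in a fixed ball, on which an invariant probability $\pi$ has density bounded below. Integrating (A.1) against $\pi$ and using Fubini's theorem gives

$$\pi\{|y|\ge\lambda^n\}\ge c\,q_n^{-d}J^{-n}.\tag{A.4}$$

Hence the $p$-th moment is infinite whenever $\lambda^p>J$, which is the first assertion.

For the second, suppose that the process is geometrically ergodic. Since $\mathbb E_0|Y_n|\le CM^n$, Markov's inequality gives $\pi\{|y|>M^{2n}\}\le CM^{-n}+Cr^{-n}$. So $\pi$ has a moment of some positive order, which is impossible if $J=1$.

Under the hypothesis of the third assertion, $F^+$ is spanned by $u_0$ and $q_n=J=1$. No probability measure can then satisfy (A.4) for all $n$. ■

**Proof of Theorem 3.3:** For a set $F$ of unit vectors, let $U_\delta(F)$ be the open cone of non-zero points whose direction is at distance less than $\delta$ from $F$.

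*1. Estimates near a cycle.* Let $\delta$ be small and $\eta\le\delta$. An $\eta$-step from $U_\delta(u_i)$ must use component $j_i$. It multiplies the norm by $|A_{j_i}u_i|(1+O(\delta))$, and it ends with direction within $O(\delta)$ of $u_{i+1}$. Consequently an $\eta$-path in $U_\delta(\mathcal R)$ stays in a single $U_\delta(\Gamma)$, follows its periodic word, and satisfies

$$|x_t|\le C(e^{C\delta}\lambda_\Gamma)^{t/\ell}|x_0|.\tag{A.5}$$

By Lemma A.4, a skeleton path of non-zero points consists of boundedly many such stretches and boundedly many other steps. Letting $\delta\to0$ gives $\rho\le\max_\Gamma\lambda_\Gamma^{1/\ell(\Gamma)}$. The cycles themselves give the reverse inequality.

At most $\ell$ words contribute to $Z_n(p,\eta,U_\delta(\Gamma))$. For one of them, let $A$ be the product around $\Gamma$ from the corresponding starting point, and let $k=\lfloor n/\ell\rfloor$. The matrix $A$ is conjugate to $A_\Gamma$. In the splitting used for Proposition 3.1, (A.5) shows that every $v\in T_w$ satisfies

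$$|v^-|\le C,\qquad|A^kv^+|\le C(e^{C\delta}\lambda_\Gamma)^k.$$

By (A.3), $\operatorname{vol}T_w\le Ce^{C\delta k}J_\Gamma^{-k}$. Hence

$$Z_n(p,\eta,U_\delta(\Gamma))\le C\big(e^{C\delta}\lambda_\Gamma^p/J_\Gamma\big)^{n/\ell}.$$

So (A.2) holds for $U=U_\delta(\Gamma)$ whenever $\lambda_\Gamma^p<J_\Gamma$ and $\delta$ is small enough.

*2. Proof of (i).* Suppose that every cycle has $\lambda_\Gamma<1$ or $J_\Gamma>1$. Then a single small $p>0$ satisfies $\lambda_\Gamma^p<J_\Gamma$ for all of them. The event $E_n(U_\delta(\mathcal R))$ is the union of the events $E_n(U_\delta(\Gamma))$, so Step 1 and Lemma A.5 give geometric ergodicity. If the condition fails, some cycle has $J_\Gamma=1$ and $\lambda_\Gamma>1$, and Proposition 3.1 applies.

*3. Proof of (ii).* Proposition 3.1 covers $p>\kappa_\Gamma$, so let $0<p<\kappa_\Gamma$. Fix $\delta$ so that (A.2) holds for $U_\delta(\Gamma)$, and so that (A.5) gives exponential decay near every other cycle.

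If $\delta'<\delta$ and $\eta$ are small enough, an $\eta$-path that begins and ends in $U_{\delta'}(\Gamma)$ stays in $U_\delta(\Gamma)$. To see this, move its endpoints onto the rays of $\Gamma$ and append exact steps along $\Gamma$ to obtain a closed $(\eta+C\delta')$-path. By Lemma A.4 this lies in $U_\delta(\mathcal R)$, and by Step 1 it lies in $U_\delta(\Gamma)$.

Now decrease $\eta$ so that Lemma A.4 also applies to $U_{\delta'}(\mathcal R)$. Consider an $\eta$-path of non-zero points that avoids $U_{\delta'}(\Gamma)$, except possibly at its endpoints. It consists of boundedly many stretches near contracting cycles and boundedly many other steps. It therefore satisfies

$$|x_n|\le C\zeta^n|x_0|,\tag{A.6}$$

where we take $\zeta<1$ large enough to serve in (A.2) as well.

On $E_n$, paths that never visit $U_{\delta'}(\Gamma)$ contribute at most $C\zeta^{np}|x|^p$ to $\mathbb E_x[|Y_n|^p;E_n]$. For the others, let $s\le t$ be the times of the first and last visits. Then the path is in $U_\delta(\Gamma)$ throughout $[s,t]$. By (A.6), and because $|Y_s|\ge1$ when $s\ge1$,

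$$1+|Y_s|\le C\zeta^s(1+|x|),\qquad|Y_n|\le C\zeta^{n-t}|Y_t| .$$

For each fixed pair $(s,t)$, the Markov property at time $s$ and (A.2) bound the contribution by

$$C\,\zeta^{s(p+d)}\,\zeta^{t-s}\,\zeta^{p(n-t)}(1+|x|)^{p+d}\le C\zeta^{n\min(1,p)}(1+|x|)^{p+d}.$$

There are at most $(n+1)^2$ pairs, so Lemma A.2 gives a finite $p$-th moment. ■

## References

[1] Boucher, T.R. and Cline, D.B.H. (2007) Stability of cyclic threshold and threshold-like autoregressive time series models. *Statist. Sinica*, **17**, 43–62.

[2] Bougerol, P. and Picard, N. (1992) Strict stationarity of generalized autoregressive processes. *Ann. Probab.*, **20**, 1714–1730.

[3] Bowen, R. and Ruelle, D. (1975) The ergodic theory of Axiom A flows. *Invent. Math.*, **29**, 181–202.

[4] Carvalho, A.X. and Skoulakis, G. (2005) Ergodicity and existence of moments for local mixtures of linear autoregressions. *Statist. Probab. Lett.*, **71**, 313–322.

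[5] Chan, K.S. and Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Adv. Appl. Prob.*, **17**, 666–678.

[6] Cline, D.B.H. and Pu, H.H. (1999) Geometric ergodicity of nonlinear time series. *Statist. Sinica*, **9**, 1103–1118.

[7] Cline, D.B.H. and Pu, H.H. (2001) Stability of nonlinear time series: what does noise have to do with it? In *Selected Proceedings of the Symposium on Inference for Stochastic Processes*, IMS Lecture Notes Monogr. Ser., **37**, 151–170.

[8] Cline, D.B.H. and Pu, H.H. (2004) Stability and the Lyapounov exponent of threshold AR-ARCH models. *Ann. Appl. Probab.*, **14**, 1920–1949.

[9] Conley, C. (1978) *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., Providence.

[10] Duffy, J.A., Mavroeidis, S. and Wycherley, S. (2023) Stationarity with occasionally binding constraints. arXiv:2307.06190.

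[11] Kheifets, I.L. and Saikkonen, P.J. (2020) Stationarity and ergodicity of vector STAR models. *Econometric Reviews*, **39**, 407–414.

[12] Liebscher, E. (2005) Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. *J. Time Ser. Anal.*, **26**, 669–689.

[13] Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. Springer-Verlag, London.

[14] Petruccelli, J.D. and Woolford, S.W. (1984) A threshold AR(1) model. *J. Appl. Probab.*, **21**, 270–286.

[15] Zeevi, A.J., Meir, R. and Adler, R.J. (2000) Non-linear models for time series using mixtures of autoregressive models. Preprint.
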